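# The cost of merging a Lipschitz and a cocoercive operator in monotone inclusions and minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting algorithms usually evaluate a monotone $L$-Lipschitz operator $B$ and a cocoercive operator $C$ separately. We determine what is lost when only $B+C$ can be evaluated and $C$ is the gradient of an $M$-smooth convex function, $M\ge L$. For $\mu$-strongly monotone problems with $L/\mu$ above an absolute constant, the optimal number of evaluations is $\Theta(\mu^{-1}\sqrt{LM}\log(1/\varepsilon))$. This can exceed the cost with separate evaluations by a factor $(M/\mu)^{1/4}$. The lower bound holds for all randomized algorithms, even for saddle operators of convex-concave functions. As applications, we find the optimal complexity of four-operator inclusions with a merged oracle, and we close the gap between the bounds of Zhang–Hong–Zhang and Wang–Li for smooth minimax problems with general coupling.

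## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. Let $A_1,A_2$ be maximally monotone, $B$ monotone and $L$-Lipschitz, and $C$ $\frac1M$-cocoercive. Chen and Tang [1] proposed three algorithms for the problem
$$\text{find } x\in\mathcal H\quad\text{such that}\quad 0\in A_1x+A_2x+Bx+Cx. \tag{1.1}$$
Earlier, Briceño-Arias and Davis [2] and Malitsky and Tam [3] treated the case of one set-valued operator,
$$\text{find } x\in\mathcal H\quad\text{such that}\quad 0\in Ax+Bx+Cx. \tag{1.2}$$

A common motivation is that merging $B$ and $C$ wastes the structure of $C$. The evidence in [1] is a comparison of two step-size intervals, whose lengths differ by a factor of at most four. This does not exclude a better algorithm that uses $B+C$ alone. We ask whether separate evaluation is ever necessary.

The question has substance when $C$ is a gradient, as it is in the application in [1] (see Remark 3.3 for general $C$). If the problem is $\mu$-strongly monotone, accelerated methods [4, 5, 6] then need
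$$O\big((\sqrt{M/\mu}+L/\mu)\log(1/\varepsilon)\big) \tag{1.3}$$
separate evaluations.

The same question underlies a gap in the theory of the problem $\min_x\max_y\Phi(x,y)$. Let $\Phi$ be strongly convex-concave with moduli $\mu_x,\mu_y$, and let its gradient have block Lipschitz constants $L_x,L_y,L_{xy}$. Put $\kappa_x=L_x/\mu_x$, $\kappa_y=L_y/\mu_y$ and $\kappa_{xy}=L_{xy}/\sqrt{\mu_x\mu_y}$. Zhang, Hong and Zhang [7] proved the lower bound
$$\Omega\big((\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy})\log(1/\varepsilon)\big) \tag{1.4}$$
for deterministic methods. The upper bound of Wang and Li [8] is, up to logarithms of the condition numbers, $\mathcal K\log(1/\varepsilon)$ with
$$\mathcal K=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}}. \tag{1.5}$$
Kovalev and Gasnikov [9] gave an optimal method when the three Lipschitz constants are equal. Recently, Lee, Ryu and Yun [6, Section 4.2] noted that for bilinear coupling the separate parts can be recovered from three evaluations of their sum. They left open whether (1.4) is attainable from the sum alone for general coupling, or whether a stronger lower bound holds.

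A stronger lower bound faces two obstacles.

(i) Quadratic functions cannot give it, because for them (1.4) is attained up to a subpolynomial factor [8]. In particular, spectral arguments for linear operators [10] do not suffice.

(ii) A nonlinear coupling must hide coordinates from the algorithm and remain convex-concave. Restoring convexity by adding a multiple of $\|x\|^2-\|y\|^2$ would make the problem well conditioned.

We overcome both with an explicit piecewise quadratic coupling whose lack of convexity involves only differences of coordinates. It shows that the last term of (1.5) is necessary. We also give matching algorithms without extra logarithmic factors. Table 1 collects the results.

**Table 1.** Numbers of evaluations, with $C$ a gradient. Parameter ranges are given in the theorems.

| Problem | Oracle | Evaluations | Result |
|---|---|---|---|
| (1.2), strongly monotone | $B$ and $C$ | (1.3) | known; Theorem 3.2 |
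| (1.2), strongly monotone | $B+C$ | $\Theta(\mu^{-1}\sqrt{LM}\log\frac1\varepsilon)$ | Theorems 3.1, 3.3 |
| (1.1) | $B$ and $C$ | $O(\sqrt{MR/\varepsilon}+LR/\varepsilon)$ | Theorem 4.1 |
| (1.1) | $B+C$ | $\Theta(\sqrt{LM}\,R/\varepsilon)$ | Theorem 4.1 |
| Minimax | $\nabla\Phi$ | $\Theta(\mathcal K\log\frac1\varepsilon)$ | Theorem 4.2 and [7] |

Several tools are borrowed. Chain functions and resisting oracles go back to [11, 12], and flattening a chain to handle randomized algorithms is an idea of [13]. The upper bounds combine the accelerated template of [14], the hybrid proximal extragradient step [15], increasing regularization [16, 17], and an outer loop in the spirit of [18, 9].

Section 2 fixes the notation and the oracle models. Section 3 proves the lower and upper bounds. Section 4 applies them to (1.1) and to minimax problems, and Section 5 concludes.

## 2. Preliminaries

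All spaces are real Hilbert spaces. We write $J_A=(\mathrm{Id}+A)^{-1}$ and $s_+=\max\{s,0\}$. A function is *$M$-smooth* if its gradient is $M$-Lipschitz. Constants in $O$, $\Omega$ and $\Theta$ are absolute. Unless stated otherwise, $0<L\le M$, $A$ is maximally monotone, $B$ is monotone and $L$-Lipschitz, and $C$ is the gradient of a convex $M$-smooth function.

**Definition 2.1.** (Saddle functions) The class $\mathcal S(M,L,\mu_x,\mu_y)$ consists of the differentiable functions $\Phi:X\times Y\to\mathbb R$ such that:

- $\Phi(\cdot,y)$ is $M$-smooth and $\mu_x$-strongly convex;
- $-\Phi(x,\cdot)$ is $M$-smooth and $\mu_y$-strongly convex;
- $\nabla_x\Phi(x,\cdot)$ and $\nabla_y\Phi(\cdot,y)$ are $L$-Lipschitz.

The *saddle operator* $(\nabla_x\Phi,-\nabla_y\Phi)$ is $\min\{\mu_x,\mu_y\}$-strongly monotone. Its unique zero $z^\star$ is the saddle point.

**Definition 2.2.** (Algorithms) An *algorithm with $N$ queries* produces points $w_1,\dots,w_{N+1}$. Each is a measurable function of a random seed and of the oracle's answers at the earlier points. The output is $w_{N+1}$. The *split oracle* returns $(Bw,Cw)$, and the *merged oracle* returns $Bw+Cw$. For a saddle function, the oracle returns its value and gradient. Resolvents of the set-valued operators are also available. The *complexity* of a task is the least $N$ for which some algorithm succeeds on every instance with probability at least $1/2$.

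**Definition 2.3.** (Type) A monotone operator $F:\mathcal H\to\mathcal H$ is *of type $(M,L)$* if for every $p\in\mathcal H$ there is a convex $M$-smooth function $f_p$ with
$$\|Fx-Fp-\nabla f_p(x)\|\le L\|x-p\|\qquad(x\in\mathcal H). \tag{2.1}$$
In that case $\nabla f_p(p)=0$, and $F$ is $2M$-Lipschitz.

**Lemma 2.1.** *The operator $B+C$ is of type $(M,L)$. So is the saddle operator $F$ of every $\Phi\in\mathcal S(M,L,\mu_x,\mu_y)$.*

*Proof.* In the first case take $\nabla f_p=C-Cp$. In the second, for $p=(p_1,p_2)$, take $f_p(x,y)=\Phi(x,p_2)-\Phi(p_1,y)-\langle Fp,(x,y)\rangle$. The vector in (2.1) then equals
$$\big(\nabla_x\Phi(x,y)-\nabla_x\Phi(x,p_2),\ \nabla_y\Phi(p_1,y)-\nabla_y\Phi(x,y)\big),$$
whose norm is at most $L\|(x,y)-p\|$. ∎

**Lemma 2.2.** ([19]) *Let $F$ be monotone and Lipschitz. Then $T=A+F$ is maximally monotone. For $\lambda>0$, the operator $Y=\lambda(\mathrm{Id}-J_{T/\lambda})$ is $\lambda$-Lipschitz, satisfies $Yu\in T(J_{T/\lambda}u)$, and satisfies $\|Yx\|\le\|r\|$ whenever $r\in Tx$.*

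We also use the fact that a resolvent of $A^{-1}$ or of $A+\lambda(\cdot-z)$ costs one resolvent of $A$.

## 3. Main constructions and complexity theorems

We first prove the lower bound, and then give an algorithm for each oracle.

### 3.1. A lower bound for the merged oracle

For $z=(x,y)$ and $z'=(x',y')$ in $\mathbb R^2$, put $\xi=x-x'$, $\eta=y-y'$ and $\delta=\xi-\eta$. Our coupling is
$$G(z,z')=xy'-x'y+\tfrac12(\eta^2-\xi^2)-\delta|\delta|+\tfrac12(\delta-2x')_+^2-\tfrac12(-\delta-2y')_+^2. \tag{3.1}$$
Its gradient is Lipschitz and vanishes at the origin.

**Remark 3.1.** We shall link sites of a chain at distance $m\approx\sqrt{M/L}$ by $G$. The term $xy'-x'y$ spreads the solution over about $mL/\mu$ sites. The other terms cancel its effect on a site that is still zero, so a query uncovers only one site. Quadratic links between neighbouring sites restore convexity and concavity.

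**Lemma 3.1.** *(i) $\nabla_{z'}G(z,0)=0$ for every $z$.*

*(ii) $G+2\xi^2$ is convex in $(x,x')$, and $G-2\eta^2$ is concave in $(y,y')$.*

*Proof.* At $z'=0$ we have $\delta=x-y$ and
$$\partial_{x'}G=\delta+2|\delta|-3\delta_+-(-\delta)_+=0,\qquad \partial_{y'}G=\delta-2|\delta|+\delta_++3(-\delta)_+=0.$$

Now fix $(y,y')$. The term $xy'-x'y$ is linear and $\frac12(\delta-2x')_+^2$ is convex. The other three terms depend on $(x,x')$ only through $\xi$. Their second derivatives in $\xi$ are at least $-1$, $-2$ and $-1$, so $G+2\xi^2$ is convex. Concavity follows because exchanging $(x,x')$ with $(y,y')$ changes the sign of $G$. ∎

To handle randomized algorithms, we make the links insensitive to small coordinates. Let $\psi(s)=s^2/2$ for $|s|\le2$ and $\psi(s)=2|s|-2$ otherwise.

**Lemma 3.2.** *There are an absolute constant $K\ge4$ and functions $\tilde G:\mathbb R^4\to\mathbb R$ and $\sigma:\mathbb R^2\to\mathbb R$ with Lipschitz gradients such that the following hold.*

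*(i) The functions $\tilde G-G$ and $D(s,s')=\sigma(s,s')-\frac12(s-s')^2$ have bounded gradients.*

*(ii) If $|z'|_\infty<1$, then $\tilde G(z,z')=\tilde G(z,0)$, and this value is $0$ if also $|z|_\infty<1$. Moreover, $\sigma=0$ on $(-1,1)^2$.*

*(iii) The function $D(s,s')+K\psi(s)+K\psi(s')$ is convex, and*
$$W(z,z')=\tilde G(z,z')+K\big(\tfrac12\xi^2+\psi(x')\big)-K\big(\tfrac12\eta^2+\psi(y')\big)$$
*is convex in $(x,x')$ and concave in $(y,y')$.*

*Proof.* Fix a $C^\infty$ function $\chi$ that equals $1$ on $[-1,1]$ and has compact support in $(-2,2)$. Write $\chi(z)=\chi(x)\chi(y)$ and $E(z,z')=G(z,z')-G(z,0)$. Define
$$\tilde G=G-\chi(z')E-\chi(z)\chi(z')G(z,0),\qquad \sigma(s,s')=\tfrac12(s-s')^2\big(1-\chi(s)\chi(s')\big).$$
Property (ii) is immediate.

By Lemma 3.1(i), both $E$ and $\nabla E$ vanish on $\{z'=0\}$. As $\nabla E$ is Lipschitz, $E$ and $\nabla E$ are bounded on $\{|z'|_\infty\le2\}$. Hence $\chi(z')E$ has a bounded Lipschitz gradient. The other corrections have compact support, which gives (i).

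The support of $D$ lies in $(-2,2)^2$, where $K\psi(s)+K\psi(s')$ is $K$-strongly convex. This gives the first claim in (iii) for large $K$.

For the second claim, fix $(y,y')$. By Lemma 3.1(ii), it suffices to show that
$$(\tilde G-G)+\tfrac{K-4}{2}\xi^2+K\psi(x')$$
is locally convex. Where $|x'|<2$, the last two terms form a quadratic whose modulus of strong convexity tends to infinity with $K$. For large $K$ this modulus exceeds the Lipschitz constant of $\nabla(\tilde G-G)$. Where $x'\notin\operatorname{supp}\chi$, we have $\tilde G=G$. These two open sets cover the plane. Concavity is proved in the same way. ∎

Fix an integer $m\ge1$ and numbers $0<t\le1$ and $0<\theta\le t/4$. Put $\rho=e^{-\theta/m}$. For an integer $n>m$, let
$$z_i^\circ=n\rho^i(1,t)\quad(i\in\mathbb Z),\qquad z^\circ=(z_1^\circ,\dots,z_n^\circ).$$
The variables below are $z_i=(x_i,y_i)$ for $1\le i\le n$. For $i\le0$, the symbol $z_i$ denotes the constant $z_i^\circ$.

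**Lemma 3.3.** *There are $\nu_x\in[t\theta,K+1]$ and $\nu_y\in[\theta/t,K+1]$, independent of $n$, such that*
$$\Psi=\sum_{i=1}^n\Big[G(z_{i-m},z_i)+\frac{Km^2}2\big((x_{i-1}-x_i)^2-(y_{i-1}-y_i)^2\big)+\frac{\nu_x}2x_i^2-\frac{\nu_y}2y_i^2\Big]$$
*satisfies $\nabla_{z_i}\Psi(z^\circ)=0$ for $1\le i\le n-m$.*

*Proof.* At each pair $(z_{i-m}^\circ,z_i^\circ)$ we have $0\le\delta\le2x'$ and $y'>0$. Therefore
$$\partial_xG=y'-\xi-2\delta,\qquad \partial_{x'}G=-y+\xi+2\delta,$$
$$\partial_yG=-x'+\eta+2\delta,\qquad \partial_{y'}G=x-\eta-2\delta.$$
Put $\omega=2\cosh\theta-2$ and $\omega'=m^2(2\cosh(\theta/m)-2)$. After division by $n\rho^i$, the two equations at site $i$ become
$$\nu_x=2t\sinh\theta-(3-2t)\omega+K\omega',\qquad \nu_y=\frac{2\sinh\theta-(2-t)\omega}{t}+K\omega'.$$
We take these as definitions.

Since $\theta\le1/4$, we have $\theta^2\le\omega'\le\omega\le\frac43\theta^2$ and $2\theta\le2\sinh\theta\le3\theta$. Thus $K\omega'\ge3\omega$ and $2\omega\le\theta$, which gives the lower bounds. Both numbers are at most $3\theta/t+K\le K+1$. ∎

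**Theorem 3.1.** *There is an absolute constant $c_0\ge1$ with the following property. Let $X,Y$ be separable and infinite-dimensional, let $R>0$, and suppose that*
$$0<\mu_x\le\mu_y,\qquad c_0\mu_y\le L\le M.$$
*For every algorithm with $N$ queries there is a function*
$$\Phi(x,y)=f_1(x)+h(x,y)-f_2(y)$$
*in $\mathcal S(M,L,\mu_x,\mu_y)$, with $\|z^\star\|=R$, such that:*

*(i) $f_1$ and $f_2$ are convex and $M$-smooth;*

*(ii) $h$ is $L$-smooth, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$;*

*(iii) with probability at least $0.99$,*
$$\|w_{N+1}-z^\star\|\ge\frac R2\exp\Big(-c_0N\sqrt{\frac{\mu_x\mu_y}{LM}}\Big). \tag{3.2}$$

*Proof.* We first work with the parameters $m,t,\theta$ and rescale at the end.

*Step 1: the function.* Let $e_1,\dots,e_n\in X$ and $e_1',\dots,e_n'\in Y$ be orthonormal families, to be chosen later. Write $x_i=\langle x,e_i\rangle$ and $y_i=\langle y,e_i'\rangle$. Let $x^\perp,y^\perp$ be the components orthogonal to these families. Define
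$$h(x,y)=\sum_{i=1}^nW(z_{i-m},z_i)+\frac{\nu_x}2\|x\|^2-\frac{\nu_y}2\|y\|^2,$$
$$f_1(x)=\sum_{i=1}^n\Big[Km^2\sigma(x_{i-1},x_i)+2K^2m^2\psi(x_i)-\frac K2(x_{i-m}-x_i)^2\Big]+\frac Q2\|x^\perp\|^2,$$
where $Q=K+2K^2m^2$. Define $f_2$ by the same formula with $y$ in place of $x$.

By Lemma 3.2(iii), $h$ is strongly convex-concave with moduli $\nu_x,\nu_y$. The sum in $f_1$ equals
$$Km^2\sum_{i=1}^n\big[D(x_{i-1},x_i)+2K\psi(x_i)\big]+\frac K2\sum_{i=1}^n\big[m^2(x_{i-1}-x_i)^2-(x_{i-m}-x_i)^2\big].$$
The first part is convex by Lemma 3.2(iii). The second is a convex quadratic. Indeed, if $s_i=0$ for $i\le0$, the Cauchy–Schwarz inequality gives
$$\sum_{i=1}^n(s_i-s_{i-m})^2\le m\sum_{i=1}^n\sum_{j=i-m+1}^{i}(s_j-s_{j-1})^2\le m^2\sum_{j=1}^n(s_j-s_{j-1})^2.$$
Thus $f_1$ and $f_2$ are convex.

Each site occurs in at most two links of each kind. Hence there is an absolute constant $c_1\ge1$ such that $h$ is $c_1$-smooth and $f_1,f_2$ are $c_1m^2$-smooth.

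In $\Phi=f_1+h-f_2$, the quadratic terms $\frac K2\xi^2$ and $\frac K2\eta^2$ of $W$ cancel. We obtain
$$\Phi=\frac{Q+\nu_x}2\|x\|^2-\frac{Q+\nu_y}2\|y\|^2+\sum_{i=1}^n\varphi_i, \tag{3.3}$$
where
$$\varphi_i=\tilde G(z_{i-m},z_i)+Km^2\big(\sigma(x_{i-1},x_i)-\sigma(y_{i-1},y_i)\big)+Q\big(\psi(x_i)-\tfrac12x_i^2-\psi(y_i)+\tfrac12y_i^2\big).$$

For $1\le k\le n$, consider the open set
$$O_k=\{(x,y):|z_j|_\infty<1\text{ for }k\le j\le n\}.$$
On $O_k$, Lemma 3.2(ii) gives $\varphi_i=\tilde G(z_{i-m},0)$ for $i>k$, and this vanishes if $i-m\ge k$. Making these substitutions in (3.3) defines a function $\Phi_k$ on $X\times Y$. It agrees with $\Phi$ on $O_k$, and it involves only the vectors $e_i,e_i'$ with $i\le k$.

*Step 2: the saddle point.* Regard $z^\circ$ as a point with $x^\perp=y^\perp=0$. On this subspace, $\Phi-\Psi$ consists of the terms $\tilde G-G$, $D$ and $\psi$, all of which have bounded gradients. By Lemma 3.3, only the last $m$ sites contribute to $\nabla\Psi(z^\circ)$. Hence
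$$\|\nabla\Phi(z^\circ)\|\le c\,(n\rho^n+\sqrt n),$$
with $c$ independent of $n$. Strong monotonicity yields $\|z^\star-z^\circ\|/n\to0$ as $n\to\infty$.

For $n>N$, every $w\in O_{N+1}$ satisfies
$$\|w-z^\star\|\ge\Big(\sum_{j=N+1}^n|z_j^\circ|^2\Big)^{1/2}-\sqrt{2n}-\|z^\star-z^\circ\|.$$
The right-hand side, divided by $\|z^\star\|$, tends to $\rho^N$. We can therefore fix $n>N+m$ such that
$$\|w-z^\star\|\ge\tfrac12\rho^N\|z^\star\|\qquad(w\in O_{N+1}). \tag{3.4}$$
Neither $n$ nor $\|z^\star\|$ depends on the orthonormal families.

*Step 3: the orthonormal families.* We choose deterministic vectors $e_k,e_k'$ inductively, while simulating the algorithm with its $k$-th query answered by $\Phi_k$.

Suppose the vectors with indices below $k$ have been chosen. Then the simulated random points $w_j$ with $j\le\min\{k,N+1\}$ are defined. By Bessel's inequality, their coordinates along any infinite orthonormal sequence tend to zero for every seed, and hence in probability. So there are unit vectors $e_k,e_k'$, orthogonal to their predecessors, such that all these points satisfy $|z_k|_\infty<1$ with probability at least $1-1/(100n)$.

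With probability at least $0.99$, we now have $w_k\in O_k$ for all $k\le N+1$. On this event every simulated answer is the true answer for $\Phi$. The simulated and true runs then coincide, and (3.4) applies to the output.

*Step 4: scaling.* Take
$$c_0=8c_1,\quad \ell=\frac L{2c_1},\quad m=\Big\lfloor\sqrt{M/L}\Big\rfloor,\quad t=\sqrt{\frac{\mu_x}{\mu_y}},\quad \theta=\frac{\sqrt{\mu_x\mu_y}}\ell.$$
Then $\theta/t=\mu_y/\ell\le1/4$. Replace $\Phi$ by $\ell s^{-2}\Phi(s\,\cdot)$, where $s=\|z^\star\|/R$. Since $s$ is fixed before Step 3, that step applies to the correspondingly rescaled algorithm.

The new $h$ is $L/2$-smooth, with moduli $\ell\nu_x\ge\mu_x$ and $\ell\nu_y\ge\mu_y$. The new $f_1,f_2$ are $M/2$-smooth. This proves (i), (ii) and membership in $\mathcal S(M,L,\mu_x,\mu_y)$. Finally, $\theta/m\le4c_1\sqrt{\mu_x\mu_y/(LM)}$, so (3.4) gives (3.2). ∎

**Remark 3.2.** Take $\mu_x=\mu_y=\mu$, $A=0$, $B=(\nabla_xh,-\nabla_yh)$ and $C=(\nabla f_1,\nabla f_2)$. Then Theorem 3.1 is a lower bound for (1.2) with the merged oracle. For deterministic algorithms, dimension $n+N+1$ suffices for $X$ and $Y$, because the vectors in Step 3 can be chosen exactly orthogonal to the queries.

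### 3.2. An accelerated algorithm for the split oracle

Put $\alpha_k=2/(k+1)$ and $\Gamma_k=k(k+1)/2$. Given $\Lambda>0$ and $\bar x_0=x_0$, consider, for $k=1,\dots,N$,
$$\begin{cases}
y_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kx_{k-1},\\
x_k=J_{\frac k{2\Lambda}A}\big(x_{k-1}-\frac k{2\Lambda}d_k\big),\\
\bar x_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kx_k.
\end{cases} \tag{3.5}$$
The directions $d_k$ will depend on the oracle. Write $\Delta_k=x_k-x_{k-1}$ and $a_k=-\frac{2\Lambda}k\Delta_k-d_k\in Ax_k$. Since $\bar x_N=\Gamma_N^{-1}\sum_kkx_k$, every $p$ satisfies
$$\|\bar x_N-p\|^2\le\frac2{N^2}\sum_{k=1}^Nk\|x_k-p\|^2. \tag{3.6}$$

**Lemma 3.4.** *Let $f$ be convex and $M$-smooth with $\nabla f(p)=0$. Then*
$$\sum_{k=1}^Nk\langle a_k+d_k-\nabla f(y_k),x_k-p\rangle+(\Lambda-M)\sum_{k=1}^N\|\Delta_k\|^2+\Lambda\|x_N-p\|^2\le\Lambda\|x_0-p\|^2.$$

*Proof.* Normalize $f(p)=0$, so that $f\ge0$. We have $\bar x_k-y_k=\alpha_k\Delta_k$ and $\Gamma_k\alpha_k^2\le2$. Smoothness and convexity at $y_k$ give
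$$\Gamma_kf(\bar x_k)\le\Gamma_{k-1}f(\bar x_{k-1})+k\langle\nabla f(y_k),x_k-p\rangle+M\|\Delta_k\|^2.$$
Moreover,
$$k\langle a_k+d_k,x_k-p\rangle=\Lambda\big(\|x_{k-1}-p\|^2-\|x_k-p\|^2-\|\Delta_k\|^2\big).$$
Adding these relations and summing over $k$ proves the claim. ∎

The next lemma converts estimates of distances into estimates of residuals.

**Lemma 3.5.** *Let $F$ be monotone and $2M$-Lipschitz, and let $T=A+F$ have a zero $p$. Let $0<\lambda_0\le M$, and put $\lambda_s=4^s\lambda_0$, $J_s=J_{T/\lambda_s}$ and $\varepsilon_s=2^{-s/2}/20$. Let $S$ be the first index with $\lambda_S\ge2M$. Suppose that*
$$\|u_{s+1}-J_su_s\|\le\varepsilon_s\|u_s-J_su_s\|\qquad(0\le s<S). \tag{3.7}$$
*Set $x=J_{A/\lambda_S}(u_S-Fu_S/\lambda_S)$ and $r=\lambda_S(u_S-x)+Fx-Fu_S$. Then $r\in Tx$ and $\|r\|\le8\lambda_0\|u_0-p\|$.*

*Proof.* Let $Y_s=\lambda_s(\mathrm{Id}-J_s)$. Lemma 2.2 gives $\|Y_0u_0\|\le\lambda_0\|u_0-p\|$ and
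$$\|Y_{s+1}u_{s+1}\|\le\|Y_{s+1}J_su_s\|+\lambda_{s+1}\|u_{s+1}-J_su_s\|\le(1+4\varepsilon_s)\|Y_su_s\|.$$
Since $\sum_s4\varepsilon_s<\log2$, we get $\|Y_Su_S\|\le2\lambda_0\|u_0-p\|$.

Next, $J_Su_S=J_{A/\lambda_S}(u_S-FJ_Su_S/\lambda_S)$, so $\|x-J_Su_S\|\le\|u_S-J_Su_S\|$. Therefore $\|r\|\le2\lambda_S\|u_S-x\|\le4\|Y_Su_S\|$. The inclusion $r\in Tx$ follows from the definition of $x$. ∎

The rate in part (i) below is the known rate (1.3). We include a proof to cover an arbitrary maximally monotone $A$. From now on, upper bounds count both oracle calls and resolvents.

**Theorem 3.2.** *Let $p\in\operatorname{zer}(A+B+C)$ and $x_0\in\mathcal H$. With the split oracle, the following hold.*

*(i) If $A+B$ is $\mu$-strongly monotone and $0<\varepsilon\le1/2$, then $O\big((1+\sqrt{M/\mu}+L/\mu)\log(1/\varepsilon)\big)$ evaluations give $x$ with $\|x-p\|\le\varepsilon\|x_0-p\|$.*

*(ii) If $0<\tau\le L$, then $O(\sqrt{M/\tau}+L/\tau)$ evaluations give $x$ and $r\in(A+B+C)x$ with $\|r\|\le\tau\|x_0-p\|$.*

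*Proof.* (i) Let $b_k=Bx_k-Bx_{k-1}$ and $b_0=0$. In (3.5), take $\Lambda=M+NL$ and, following the reflection in [3],
$$d_k=Cy_k+Bx_{k-1}+\tfrac{k-1}kb_{k-1}.$$
Apply Lemma 3.4 with $\nabla f=C-Cp$. We have
$$a_k+d_k-\nabla f(y_k)=(a_k+Bx_k+Cp)-b_k+\tfrac{k-1}kb_{k-1}.$$
The expression in parentheses contributes at least $\mu\sum_kk\|x_k-p\|^2$. The remaining terms contribute
$$-N\langle b_N,x_N-p\rangle+\sum_{k=2}^N(k-1)\langle b_{k-1},\Delta_k\rangle\ge-NL\Big(\sum_{k=1}^N\|\Delta_k\|^2+\|x_N-p\|^2\Big).$$
By (3.6),
$$\|\bar x_N-p\|^2\le\frac{2(M+NL)}{\mu N^2}\|x_0-p\|^2.$$
Thus $O(1+\sqrt{M/\mu}+L/\mu)$ steps halve the distance, and restarting proves (i).

(ii) Use Lemma 3.5 with $u_0=x_0$ and $\lambda_0=\tau/8$. By (i), applied to $A+\lambda_s(\cdot-u_s)$, condition (3.7) costs $O\big((s+1)(\sqrt{M/\lambda_s}+L/\lambda_s)\big)$ evaluations. Summing over $s$ proves (ii). ∎

### 3.3. An optimal algorithm for the merged oracle

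With the merged oracle, the scheme (3.5) still accelerates if the problem is sufficiently regularized.

**Lemma 3.6.** *Let $F$ be of type $(M,L)$, let $A$ be $\lambda$-strongly monotone with $\lambda\ge3L$, and let $p$ be the zero of $A+F$. Then (3.5) with $\Lambda=2M$ and $d_k=Fy_k$ satisfies*
$$\|\bar x_N-p\|\le\frac4N\sqrt{\frac M\lambda}\,\|x_0-p\|.$$

*Proof.* Translate so that $p=0$. For a finite sequence $v$, write $[v]^2=\sum_{k=1}^Nk\|v_k\|^2$, and put $\Delta^2=\sum_k\|\Delta_k\|^2$. Lemma 3.4 with $f=f_p$, together with (2.1) and $-Fp\in Ap$, gives
$$\lambda[x]^2+M\Delta^2\le2M\|x_0\|^2+L[x][y]. \tag{3.8}$$

Take the inner product of $(k+1)\bar x_k=(k-1)\bar x_{k-1}+2x_k$ with $k\bar x_k$. Young's inequality yields
$$\Gamma_k\|\bar x_k\|^2+k\|\bar x_k\|^2\le\Gamma_{k-1}\|\bar x_{k-1}\|^2+2k\|x_k\|\|\bar x_k\|.$$
Summation gives $[\bar x]\le2[x]$. Since $y_k=\bar x_k-\alpha_k\Delta_k$ and $k\alpha_k^2\le1$, it follows that $[y]\le2[x]+\Delta$. Hence
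$$L[x][y]\le\tfrac94L[x]^2+M\Delta^2.$$
Now (3.8) gives $[x]^2\le8M\|x_0\|^2/\lambda$, and (3.6) completes the proof. ∎

**Theorem 3.3.** *Let $F$ be of type $(M,L)$, let $p\in\operatorname{zer}(A+F)$, and let $x_0\in\mathcal H$. Using only $F$ and resolvents of $A$, deterministic algorithms achieve the following.*

*(i) If $A+F$ is $\mu$-strongly monotone with $\mu\le L$, and $0<\varepsilon\le1/2$, then $O(\mu^{-1}\sqrt{LM}\log(1/\varepsilon))$ evaluations give $x$ with $\|x-p\|\le\varepsilon\|x_0-p\|$.*

*(ii) If $0<\tau\le L$, then $O(\sqrt{LM}/\tau)$ evaluations give $x$ and $r\in(A+F)x$ with $\|r\|\le\tau\|x_0-p\|$.*

*Proof.* (i) Let $\lambda=3L$. We describe one outer step from a point $z$. Put $A_z=A+\lambda(\cdot-z)$, and let $q$ be the zero of $A_z+F$.

Apply Lemma 3.5 to $A_z+F$ with $u_0=z$ and $\lambda_0=\lambda/24$. By Lemma 3.6, applied to $A_z+\lambda_s(\cdot-u_s)$, condition (3.7) costs at most
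$$\big\lceil80\cdot2^{-s/2}\sqrt{M/\lambda_0}\big\rceil \tag{3.9}$$
steps. So $O(\sqrt{M/L})$ evaluations give $r\in(A_z+F)x$ with $\|r\|\le\frac\lambda3\|z-q\|$. Strong monotonicity gives $\|x-q\|\le\|r\|/\lambda$, and therefore $\|r\|\le\frac\lambda2\|z-x\|$.

Set $z^+=x-r/\lambda$. Then $v=\lambda(z-z^+)$ belongs to $(A+F)x$, and
$$\begin{aligned}
\|z^+-p\|^2&=\|z-p\|^2-\|z-x\|^2+\|z^+-x\|^2-\tfrac2\lambda\langle v,x-p\rangle\\
&\le\|z-p\|^2-\tfrac34\|z-x\|^2-\tfrac{2\mu}\lambda\|x-p\|^2\\
&\le(1-\mu/\lambda)\|z-p\|^2.
\end{aligned}$$
Thus $O((L/\mu)\log(1/\varepsilon))$ outer steps suffice.

(ii) Apply Lemma 3.5 to $A+F$ with $u_0=x_0$ and $\lambda_0=\tau/8$. If $\lambda_s<3L$, use (i) with $\mu=\lambda_s/3$, at cost $O((s+1)\sqrt{LM}/\lambda_s)$. Otherwise use Lemma 3.6, at the cost (3.9). The total is $O(\sqrt{LM}/\tau+\sqrt{M/\tau})=O(\sqrt{LM}/\tau)$. ∎

Combining Lemma 2.1, Remark 3.2 and Theorem 3.3 answers the question posed in the introduction.

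**Corollary 3.1.** *Let $\mathcal H$ be separable and infinite-dimensional, $c_0\mu\le L\le M$ and $0<\varepsilon\le1/4$. For problems (1.2) with $A+B$ $\mu$-strongly monotone, the complexity of reducing the initial distance by the factor $\varepsilon$ with the merged oracle is*
$$\Theta\Big(\frac{\sqrt{LM}}\mu\log\frac1\varepsilon\Big).$$

For $L=\sqrt{M\mu}$, the coefficient of $\log(1/\varepsilon)$ is $(M/\mu)^{3/4}$ with the merged oracle and $O((M/\mu)^{1/2})$ with the split oracle.

**Remark 3.3.** The gradient structure matters. If $C$ is only $\frac1M$-cocoercive, then $B+C$ is of type $(2M,2M)$ with $f_p=0$, so $O((M/\mu)\log(1/\varepsilon))$ merged evaluations suffice. Split methods that start at $0$ and stay in the span of their answers do no better. To see this, let $U$ be the right shift on $\ell^2$, and take $A=0$, $B=\mu\,\mathrm{Id}$ and $Cx=\frac M2(x-Ux)-e_1$. Each query uncovers one coordinate, and the solution is geometric with ratio $M/(M+2\mu)$.

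## 4. Applications

In this section, lower bounds refer to separable infinite-dimensional spaces. We first return to (1.1), without strong monotonicity.

**Problem 4.1.** Suppose that there are $x^\star$ and $u^\star\in A_1x^\star$ with $-u^\star\in(A_2+B+C)x^\star$ and $\|x^\star\|^2+\|u^\star\|^2/L^2\le R^2$. Using the individual resolvents of $A_1$ and $A_2$, find $x_i$ and $u_i\in A_ix_i$, $i=1,2$, such that
$$\|u_1+u_2+Bx_2+Cx_2\|^2+L^2\|x_1-x_2\|^2\le\varepsilon^2. \tag{4.1}$$

**Theorem 4.1.** *Let $0<\varepsilon\le LR/(8c_0)$. The complexity of Problem 4.1 is $\Theta(\sqrt{LM}\,R/\varepsilon)$ with the merged oracle, and $O(\sqrt{MR/\varepsilon}+LR/\varepsilon)$ with the split oracle.*

*Proof.* On $\mathcal H^2$, define
$$\mathbf A(x,v)=A_2x\times LA_1^{-1}(Lv),\qquad \mathbf B(x,v)=(Bx+Lv,-Lx),\qquad \mathbf C(x,v)=(Cx,0).$$
These operators satisfy the standing assumptions with constants $(2M,2L)$. Their sum has the zero $(x^\star,u^\star/L)$, of norm at most $R$. Every element of $(\mathbf A+\mathbf B+\mathbf C)(x_2,v)$ has the form
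$$\big(u_1+u_2+Bx_2+Cx_2,\ L(x_1-x_2)\big),\qquad u_1=Lv\in A_1x_1,\quad u_2\in A_2x_2.$$
The upper bounds follow from Theorems 3.2(ii) and 3.3(ii), started at the origin with $\tau=\varepsilon/R$.

For the lower bound, take $A_1=A_2=0$ and the instance of Remark 3.2 with $\mu=8\varepsilon/R$. Then (4.1) implies $\|x_2-z^\star\|\le R/8$. By (3.2), this requires $N\ge(\log4)\sqrt{LM}/(c_0\mu)$. ∎

We next consider minimax problems. A change of variables $(x,y)\mapsto(sx,y/s)$ preserves $\kappa_x,\kappa_y,\kappa_{xy}$ and makes $L_x=L_y$. By exchanging the players, we may also assume $\mu_x\le\mu_y$. Distances are measured in these coordinates.

**Problem 4.2.** Let $\Phi\in\mathcal S(M,L,\mu_x,\mu_y)$, where $0<\mu_x\le\mu_y\le M$ and $L>0$ is arbitrary. Given $z_0$ and $0<\varepsilon\le1/4$, find $z$ with $\|z-z^\star\|\le\varepsilon\|z_0-z^\star\|$.

**Theorem 4.2.** *Let $\mathcal K$ be given by (1.5).*

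*(i) A deterministic algorithm solves Problem 4.2 with $O(\mathcal K\log(1/\varepsilon))$ gradient evaluations.*

*(ii) If $c_0\mu_y\le L\le M$, then every algorithm, randomized or not, needs $\Omega(\mathcal K\log(1/\varepsilon))$ queries.*

*(iii) For all other values of $L$, we have $\mathcal K=\Theta(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy})$, so (i) matches the deterministic lower bound (1.4).*

*Proof.* The last term of (1.5) equals $\sqrt{LM/(\mu_x\mu_y)}$. It is the largest term when $\mu_y\le L\le M$, so (ii) follows from Theorem 3.1. It is at most $\kappa_{xy}$ if $L>M$, and at most $\sqrt{c_0\kappa_x}$ if $L<c_0\mu_y$. This proves (iii).

For (i), increase $L$ to $\mu_y$ or $M$ to $L$ if necessary. The last term then becomes the original $\sqrt{\kappa_x}$ or $\kappa_{xy}$, respectively. It therefore suffices to assume $\mu_y\le L\le M$ and to halve the distance with $O(\sqrt{LM/(\mu_x\mu_y)})$ evaluations.

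Put $\lambda=\mu_y$ and $v_0=x_0$. For $z_k=(x_k,y_k)$, write $p_k=\nabla_x\Phi(z_k)$ and $q_k=\nabla_y\Phi(z_k)$. For $k\ge1$, iterate
$$\begin{cases}
\hat x_k=(1-\alpha_k)x_{k-1}+\alpha_kv_{k-1},\\
\text{find }z_k\text{ with }\ \|(p_k+\lambda(x_k-\hat x_k),\,-q_k)\|\le\frac\lambda4\|z_k-(\hat x_k,y_{k-1})\|,\\
v_k=v_{k-1}-\frac k{2\lambda}p_k.
\end{cases} \tag{4.2}$$

To carry out the second line, let $F$ be the saddle operator and $A(x,y)=(\lambda(x-\hat x_k),0)$. Then $A+F$ is $\lambda$-strongly monotone. Apply Theorem 3.3(ii) from $w=(\hat x_k,y_{k-1})$ with $\tau=\lambda/5$. It returns $z_k$ whose residual satisfies $\|r\|\le\frac\lambda5(\|w-z_k\|+\|r\|/\lambda)$, which is the required inequality. The cost is $O(\sqrt{LM}/\mu_y)$.

Let $\phi_k=\Phi(z_k)-\Phi(z^\star)$ and $U_k=\phi_k+\|q_k\|^2/\lambda$. Strong concavity and Young's inequality give, for every $y$,
$$\Phi(x_k,y)-\Phi(z^\star)\le U_k-\tfrac\lambda4\|y-y_k\|^2. \tag{4.3}$$
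By convexity of $\Phi(\cdot,y_k)$, (4.3) and the saddle point property,
$$\phi_k+\langle p_k,x_{k-1}-x_k\rangle\le U_{k-1}-\tfrac\lambda4\|y_k-y_{k-1}\|^2,$$
$$\phi_k+\langle p_k,x^\star-x_k\rangle\le-\tfrac\lambda2\|y_k-y^\star\|^2.$$

Define $V_k=\Gamma_kU_k+\lambda\|v_k-x^\star\|^2$. Add the last two inequalities with weights $\Gamma_{k-1}$ and $k$. Using $\Gamma_k\hat x_k=\Gamma_{k-1}x_{k-1}+kv_{k-1}$ and $k^2\le2\Gamma_k$, we obtain
$$\begin{aligned}
V_k-V_{k-1}\le{}&\Gamma_k\Big(\langle p_k,x_k-\hat x_k\rangle+\frac{\|p_k\|^2}{2\lambda}+\frac{\|q_k\|^2}\lambda\Big)\\
&-\frac{\lambda\Gamma_{k-1}}4\|y_k-y_{k-1}\|^2-\frac{\lambda k}2\|y_k-y^\star\|^2.
\end{aligned}$$
The expression in parentheses equals
$$\frac1{2\lambda}\|p_k+\lambda(x_k-\hat x_k)\|^2+\frac1\lambda\|q_k\|^2-\frac\lambda2\|x_k-\hat x_k\|^2,$$
which is at most $\frac\lambda{16}\|y_k-y_{k-1}\|^2$ by (4.2).

For $k\ge2$ we have $\Gamma_k\le3\Gamma_{k-1}$, so $V_k\le V_{k-1}$. For $k=1$ we get $V_1\le V_0+\frac\lambda8\|y_0-y^\star\|^2$. Hence $\Gamma_NU_N\le\lambda\|z_0-z^\star\|^2$.

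Finally, (4.3) with $y=y^\star$ and strong convexity give $U_N\ge\frac{\mu_x}4\|z_N-z^\star\|^2$. Therefore
$$\|z_N-z^\star\|^2\le\frac{8\mu_y}{\mu_xN^2}\|z_0-z^\star\|^2.$$
So $N=\lceil6\sqrt{\mu_y/\mu_x}\rceil$ iterations halve the distance, at total cost $O(\sqrt{LM/(\mu_x\mu_y)})$. ∎

## 5. Conclusions

When the cocoercive operator is a gradient, evaluating it separately from the Lipschitz operator can save a polynomial factor that no algorithm using only their sum can recover. We determined the dimension-free cost of merging, up to absolute constants, for strongly monotone inclusions and for the four-operator problem (1.1).

The hard instances are convex-concave, so they also settle the question of [6]: the bilinear rate is unattainable for general coupling with a single gradient oracle. The optimal rate is given by (1.5), with no logarithmic factor other than $\log(1/\varepsilon)$.
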